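\documentclass{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\cH{\mathcal H}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\mfg{\mathfrak g}
\def\mfh{\mathfrak h}
\def\conv{\textup{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\title{Blackwell Approachability and Greedy Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of two theorems of Telgarsky~\cite{telgarsky} on
repeated games with arbitrary action sets and bounded vector payoffs. First, a
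closed set is approachable iff it contains a compact A-set. Second, under minimax
structure, every set is either approachable or avoidable. Both follow from one
compactness lemma: a target containing no A-set carries a potential function, the
maximum of finitely many concave quadratics, which the opponent can keep increasing
while the average payoff is near the target. The resulting avoidance strategy is
greedy and depends only on the current average.
\end{abstract}

\maketitle

\section{Introduction.}
Two players repeatedly pick actions $x_t\in\cX$ and $y_t\in\cY$, producing payoffs
$f(x_t,y_t)\in\R^d$. The first wants the running average of these payoffs to
converge to a target $S\subseteq\R^d$, and the second wants to prevent it.
Blackwell~\cite{blackwell} gave a geometric condition under which the first player
succeeds. His strategy is greedy, and its analysis amounts to expanding a square.

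The converse has required more work. Hou~\cite{hou} and Spinat~\cite{spinat} showed
that every closed approachable set has a subset meeting Blackwell's condition.
Telgarsky~\cite{telgarsky} dropped all assumptions on the game except boundedness
of $f$, and obtained the following two results.
\begin{itemize}
\item A closed set is approachable iff it contains a compact \emph{A-set}, meaning
a set which meets Blackwell's condition up to arbitrarily small slack. No minimax
theorem is involved. (Cf.\ Theorem~\ref{thm:approach}.)
\item If the scalar games $\ip{\lambda}{f}$ obey the minimax theorem, then a set
which is not approachable is \emph{avoidable}: a single opponent strategy takes the
average out of a fixed neighborhood of the set infinitely often.
(Cf.\ Theorem~\ref{thm:dichotomy}.)
\end{itemize}

The existing proofs shrink the target. They find a piece of it from which the
opponent can escape by playing a long block of rounds, show that deleting this piece
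preserves approachability, and pass to a limit. The shortest version appears to be
Spinat's, sketched by Perchet~\cite[Proposition 1.4]{perchet}, where the limit comes
from Zorn's lemma. That argument treats finite games and yields only the
characterization. To get the second result, Telgarsky makes the deletions
quantitative, proves that the obstructions are stable in the Hausdorff metric, and
has the opponent cross the deleted layers one after another.

The purpose of this note is to prove both results, in the same generality, with none
of these steps. The opponent is given a potential function and climbs it greedily.
The potential is produced by Lemma~\ref{lem:alternative}, which mentions neither
strategies nor time, and the analysis of each player then consists of expanding one
square. This greedy rule takes the place of the layered strategy $\mfh^*$
of~\cite{telgarsky}. No outside result is used beyond elementary compactness in
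$\R^d$.

Section~\ref{sec:background} fixes the definitions, Section~\ref{sec:forcing}
records what can be forced in one round, and Section~\ref{sec:approach} contains the
proofs. Appendix~\ref{sec:example} exhibits the potential in an example of Blackwell.

\section{Background.}
\label{sec:background}
The setting is that of Telgarsky~\cite{telgarsky}. The action sets $\cX,\cY$ are
arbitrary nonempty sets, and $f:\cX\times\cY\to\R^d$ is bounded. Let $K$ be the
closure of $\conv(f(\cX,\cY))$, a compact set. Write $B(p,r)$ for a closed Euclidean
ball, $\rho(z,S):=\inf_{s\in S}\|z-s\|$, and
$S_\epsilon:=\{z:\rho(z,S)\le\epsilon\}$.

A strategy $\mfg$ for $\cX$ maps each history $\cH_t:=((x_i,y_i))_{i=1}^t$ to an
action $x_{t+1}$, and a strategy $\mfh$ for $\cY$ maps it to an action $y_{t+1}$.
Put $f_t:=f(x_t,y_t)$ and $\phi_t:=t^{-1}\sum_{i=1}^t f_i$, so that
\begin{equation}
\label{eq:step}
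\phi_{t+1}=\phi_t+\frac{f_{t+1}-\phi_t}{t+1}.
\end{equation}

\begin{definition}
A set $S$ is \emph{approachable} if
\[
\exists\mfg\ \ \forall\epsilon>0\ \ \exists T\ \ \forall\mfh\ \ \forall t\ge T:
\quad\phi_t\in S_\epsilon,
\]
and \emph{avoidable} if
\[
\exists\mfh\ \ \exists\epsilon>0\ \ \forall T\ \ \forall\mfg\ \ \exists t\ge T:
\quad\phi_t\notin S_\epsilon.
\]
\end{definition}

Both notions depend only on the closure of $S$, and the empty set is avoidable and
not approachable. From now on, $S$ is therefore closed (as in~\cite{telgarsky}) and
nonempty.

\section{Forcing Halfspaces.}
\label{sec:forcing}
The one-round game enters only through the upper and lower values
\[
v^+(\lambda):=\inf_{x}\sup_{y}\ip{\lambda}{f(x,y)},
\qquad
v^-(\lambda):=\sup_{y}\inf_{x}\ip{\lambda}{f(x,y)}
\qquad(\lambda\in\R^d).
\]
The \emph{minimax property} of~\cite{telgarsky} asks that each $\ip{\lambda}{f}$
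have a saddle point. Only its consequence $v^+=v^-$ will be needed.

Let $v$ stand for either value, and define the opponent's \emph{gain} at $z$ in
direction $\lambda$ by
\[
G(z,\lambda):=v(\lambda)-\ip{\lambda}{z}.
\]
Since $f$ is bounded, $v$ is Lipschitz, so $G$ is continuous. Also
$G(z,c\lambda)=c\,G(z,\lambda)$ for $c\ge0$. If $G(z,\lambda)>\epsilon$, then $\cY$
can force the halfspace $\ip{\lambda}{f(x,y)-z}\ge\epsilon$ in the following sense.
\begin{itemize}
\item When $v=v^+$, every $x$ has a reply $y$ satisfying the inequality.
\item When $v=v^-$, a single $y$ satisfies it against every $x$.
\end{itemize}

\begin{definition}
A nonempty compact set $A$ is a \emph{$v$-set} if $G(\psi,\phi-\psi)\le0$ whenever
$\phi\in\conv(f(\cX,\cY))$ and $\psi$ is a nearest point of $A$ to $\phi$. A
$v^+$-set is called a (compact) \emph{A-set}.
\end{definition}

This agrees with the definition in~\cite{telgarsky}, where nonemptiness is implicit.
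There it is required, for $\lambda:=\phi-\psi\ne0$ and each $c$ with
$\ip{\lambda}{\psi}<c\le\ip{\lambda}{\phi}$, that some $x$ guarantee
$\ip{\lambda}{f(x,y)}\le c$ for all $y$. That says exactly
$v^+(\lambda)\le\ip{\lambda}{\psi}$.

\section{Approachability Games.}
\label{sec:approach}

\subsection{A Greedy Strategy for Approaching.}
This subsection is Blackwell's argument~\cite{blackwell}, with the tolerances added
by Telgarsky~\cite{telgarsky}. It is included for completeness.

\begin{definition}
Let $A$ be an A-set, let $\gamma>0$ bound the diameter of $K\cup A$, and fix
$\tau_t>0$ with $\sum_t\tau_t\le\gamma$. The strategy $\mfg^*$ starts arbitrarily.
After round $t$, it takes a nearest point $\psi_t\in A$ to $\phi_t$, and plays an
$x$ with
\[
\ip{\phi_t-\psi_t}{f(x,y)-\psi_t}\le\tau_t\|\phi_t-\psi_t\|
\qquad\text{for all }y\in\cY.
\]
Such an $x$ exists because $A$ is an A-set.
\end{definition}

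\begin{proposition}
\label{prop:approach}
If $\cX$ uses $\mfg^*$, then $\rho(\phi_t,A)^2\le3\gamma^2/t$ for all $t$, whatever
$\cY$ does.
\end{proposition}
\begin{proof}
Set $D_t:=t^2\rho(\phi_t,A)^2$. Then $D_1\le\gamma^2$, and
\[
D_{t+1}\le(t+1)^2\|\phi_{t+1}-\psi_t\|^2
=\|t(\phi_t-\psi_t)+(f_{t+1}-\psi_t)\|^2
\le D_t+2t\tau_t\gamma+\gamma^2.
\]
Summing gives $D_t\le t\gamma^2+2t\gamma\sum_i\tau_i\le3t\gamma^2$.
\end{proof}

\subsection{A Greedy Strategy for Avoiding.}
Fix $v\in\{v^+,v^-\}$. The opponent's potential will be assembled from quadratics,
each of which needs to offer a positive gain only where it lies above the others.

\begin{definition}
A \emph{cap} is a function $q(z)=b-a\|z-p\|^2$ with $a>0$, $b\in\R$, $p\in\R^d$. For
a finite nonempty family $Q$ of caps, set $\Phi_Q:=\max_{q\in Q}q$, and call
$q\in Q$ \emph{active} at $z$ if $q(z)=\Phi_Q(z)$. The family is \emph{admissible}
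if
\[
G(z,\nabla q(z))>0
\qquad\text{whenever $z\in S\cap K$, $q$ is active at $z$, and $q(z)>0$.}
\]
A \emph{$v$-certificate} for $S$ is an admissible family with $\Phi_Q>0$ on all of
$S\cap K$.
\end{definition}

\begin{lemma}
\label{lem:alternative}
$S$ contains a $v$-set or has a $v$-certificate.
\end{lemma}
\begin{proof}
The family $\{-\|\cdot\|^2\}$ is vacuously admissible. Admissibility is preserved
when all caps are multiplied by one positive constant. It is also preserved by
finite unions, since a cap active in the union is active in its own family. Define
the compact set
\[
A:=\{z\in S\cap K:\Phi_Q(z)\le0\text{ for every admissible }Q\}.
\]
The open sets $\{\Phi_Q>0\}$, with $Q$ admissible, cover $(S\cap K)\setminus A$.
Uniting finitely many families and scaling up thus shows that
\begin{equation}
\label{eq:cover}
\text{for all compact $C\subseteq(S\cap K)\setminus A$ and $M\ge0$, some admissible
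$Q$ has $\Phi_Q>M$ on $C$.}
\end{equation}
If $A$ is empty, the choice $C=S\cap K$ gives a certificate.

Otherwise $A$ is a $v$-set. Indeed, suppose that $\psi\in A$ is nearest to some
$\phi$, and that $G(\psi,\phi-\psi)>0$. Put $p:=(\phi+\psi)/2$. Then $\psi$ is the
\emph{unique} nearest point of $A$ to $p$, since for $z\in A\setminus\{\psi\}$,
\[
2\|z-p\|^2=\|z-\phi\|^2+\|z-\psi\|^2-\tfrac12\|\phi-\psi\|^2
>\tfrac12\|\phi-\psi\|^2=2\|\psi-p\|^2.
\]
The compact set $N:=\{z\in S\cap K:G(z,p-z)\le0\}$ does not contain $\psi$, because
$p-\psi=(\phi-\psi)/2$. Every point of the compact set $N\cap A$ is therefore
strictly farther from $p$ than $\psi$ is. Choose $r>\|\psi-p\|$ such that
$C:=N\cap B(p,r)$ misses $A$. By \eqref{eq:cover}, some admissible $Q$ has
$\Phi_Q>r^2$ on $C$.

Now add to $Q$ the cap $q(z):=r^2-\|z-p\|^2$. The old caps still satisfy the
admissibility condition, as they become active at no new points. If $q$ is active
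and positive at $z\in S\cap K$, then $z\in B(p,r)$ by positivity, and $z\notin C$
because $q\le r^2$. Hence $z\notin N$, which means
$G(z,\nabla q(z))=2G(z,p-z)>0$. So $Q\cup\{q\}$ is admissible. But $q(\psi)>0$,
contradicting $\psi\in A$.
\end{proof}

The pattern of this proof is borrowed from Perron's method, as developed for
Hamilton--Jacobi equations by Ishii~\cite{ishii}: consider all subsolutions at once,
and add a small bump wherever the desired inequality fails. S\^irbu~\cite{sirbu}
applies that method to differential games, and As Soulaimani, Quincampoix, and
Sorin~\cite{aqs} relate Blackwell's condition to the discriminating domains of such
a game. Here the freedom to rescale makes \eqref{eq:cover} immediate, and none of
that theory is needed.

Let $Q$ be a $v$-certificate. The pairs $(z,q)\in K\times Q$ with $q$ active at $z$
form a compact set. On it, the continuous function
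$\max\{\rho(z,S),\,G(z,\nabla q(z))\}$ is positive, since $\rho(z,S)=0$ means
$z\in S\cap K$. Fix $\epsilon>0$ below its minimum. Then
\begin{equation}
\label{eq:margin}
G(z,\nabla q(z))>\epsilon
\qquad\text{whenever $z\in K\cap S_\epsilon$ and $q$ is active at $z$.}
\end{equation}

\begin{definition}
The rule $\mfh^Q$ plays arbitrarily in the first round and whenever
$\phi_t\notin S_\epsilon$. If $\phi_t\in S_\epsilon$, it picks a cap $q\in Q$ active
at $\phi_t$, and forces
\begin{equation}
\label{eq:greedy}
\ip{\nabla q(\phi_t)}{f_{t+1}-\phi_t}\ge\epsilon.
\end{equation}
\end{definition}

This is possible by \eqref{eq:margin} and Section~\ref{sec:forcing}. When $v=v^-$,
the action $y_{t+1}$ depends on $\phi_t$ alone, so $\mfh^Q$ is a strategy. When
$v=v^+$, it also depends on $x_{t+1}$.

\begin{proposition}
\label{prop:avoid}
In every play where $\cY$ follows $\mfh^Q$, there are infinitely many $t$ with
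$\phi_t\notin S_\epsilon$.
\end{proposition}
\begin{proof}
Let $L$ be the largest coefficient $a$ of a cap in $Q$, multiplied by the squared
diameter of $K$. Suppose $\phi_t\in S_\epsilon$, and let $q(z)=b-a\|z-p\|^2$ be the
chosen cap. By \eqref{eq:step} and \eqref{eq:greedy},
\begin{align}
\Phi_Q(\phi_{t+1})\ge q(\phi_{t+1})
&=q(\phi_t)+\frac{\ip{\nabla q(\phi_t)}{f_{t+1}-\phi_t}}{t+1}
-\frac{a\|f_{t+1}-\phi_t\|^2}{(t+1)^2}\notag\\
&\ge\Phi_Q(\phi_t)+\frac{\epsilon}{t+1}-\frac{L}{(t+1)^2}.
\label{eq:climb}
\end{align}
If this held for all large $t$, the divergence of the harmonic series would give
$\Phi_Q(\phi_t)\to\infty$. But $\Phi_Q$ is bounded on $K$.
\end{proof}

Following the gradient of a potential is a familiar device for the approaching
player (Hart and Mas-Colell~\cite{hart}). In control theory, feedback laws are
similarly derived from envelopes of smooth functions (Rifford~\cite{rifford}, Ancona
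and Bressan~\cite{ancona}). What Lemma~\ref{lem:alternative} adds is that the
opponent has such a potential whenever the target contains no $v$-set.

\subsection{Approachability, Avoidability, and Minimax Structure.}
The two theorems of Telgarsky~\cite[Section 4.3]{telgarsky} now follow, the first
from $v=v^+$ and the second from $v=v^-$.

\begin{theorem}
\label{thm:approach}
A closed set $S\subseteq\R^d$ is approachable iff it contains a compact A-set.
\end{theorem}
\begin{proof}
If $S$ contains an A-set, it is approachable by Proposition~\ref{prop:approach}. If
not, Lemma~\ref{lem:alternative} gives a $v^+$-certificate $Q$. Let $\mfg$ be any
strategy for $\cX$. Substituting $x_{t+1}=\mfg(\cH_t)$ turns $\mfh^Q$ into a
strategy for $\cY$. Against it, $\mfg$ has $\phi_t\notin S_\epsilon$ infinitely
often, by Proposition~\ref{prop:avoid}.
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
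Suppose $v^+=v^-$, as holds under the minimax property. For every closed
$S\subseteq\R^d$, exactly one of the following is true:
\begin{enumerate}
\item $S$ is approachable, in which case $\mfg^*$, run on an A-set inside $S$,
approaches it;
\item $S$ is avoidable, in which case $\mfh^Q$, for a certificate $Q$, avoids it.
\end{enumerate}
\end{theorem}
\begin{proof}
Playing an approach strategy against an avoidance strategy shows that $S$ cannot be
both approachable and avoidable. Apply Lemma~\ref{lem:alternative} with $v=v^-$. A
$v^-$-set inside $S$ is an A-set because $v^-=v^+$, and
Proposition~\ref{prop:approach} gives (1). For a $v^-$-certificate $Q$, the rule
$\mfh^Q$ is a strategy, and Proposition~\ref{prop:avoid} gives (2).
\end{proof}

The proofs are now complete. Three remarks follow.

\begin{remark}
The escapes are regular. For $t\ge2L/\epsilon$, the increment in \eqref{eq:climb}
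is at least $\epsilon/(2(t+1))$. With $\omega:=\max_K\Phi_Q-\min_K\Phi_Q$, it follows
that every window $[T,\,e^{2\omega/\epsilon}(T+1)]$ with $T\ge2L/\epsilon$ a positive
integer contains a time at which $\phi_t\notin S_\epsilon$. Moreover, when $v=v^-$,
finitely many actions suffice for $\mfh^Q$. For fixed $q$ and $y$, the condition
$\inf_x\ip{\nabla q(z)}{f(x,y)-z}>\epsilon$ is open in $z$, and the pairs $(z,q)$ in
\eqref{eq:margin} form a compact set.
\end{remark}

\begin{remark}
Avoidability can also be characterized without minimax structure: $S$ is avoidable
iff it contains no $v^-$-set. One direction is Lemma~\ref{lem:alternative} with
Proposition~\ref{prop:avoid}. For the other, let $A\subseteq S$ be a $v^-$-set and
fix $\mfh$. Then $\cX$ can meet the inequality defining $\mfg^*$ for the single
action $y=\mfh(\cH_t)$, which is all that the proof of
Proposition~\ref{prop:approach} uses.
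\end{remark}

\begin{remark}
If no avoidance strategy is wanted, necessity in Theorem~\ref{thm:approach} has a
still quicker proof. It keeps the block of rounds used by Spinat~\cite{spinat}, but
needs no deletions or minimal set. Let $\mfg$ approach $S$, let $R_T$ be the set of
all averages $\phi_t$, $t\ge T$, that can occur under $\mfg$, and put
$A:=\bigcap_T\overline{R_T}$. This is a nonempty compact subset of $S\cap K$. Take
$v=v^+$, and suppose $\psi\in A$ is nearest to $\phi$, with $\lambda:=\phi-\psi$ and
$G(\psi,\lambda)>c>0$. Choose histories consistent with $\mfg$, of lengths
$t_n\to\infty$, whose averages tend to $\psi$. Given $\eta\in(0,1)$, extend each by
$\lceil\eta t_n/(1-\eta)\rceil$ rounds in which $\cY$ answers $\mfg$ so that
$\ip{\lambda}{f_t-\psi}\ge c$. Along a subsequence, the new averages converge to a
point $\psi+\eta(w-\psi)\in A$, where $w\in K$ and $\ip{\lambda}{w-\psi}\ge c$. Its
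squared distance to $\phi$ is at most
$\|\lambda\|^2-2\eta c+\eta^2\operatorname{diam}(K)^2$. For small $\eta$ this
contradicts the choice of $\psi$, so $A$ is an A-set.
\end{remark}

\appendix
\section{A Certificate for Blackwell's Example.}
\label{sec:example}
Following Blackwell~\cite{blackwell}, take $\cX=\cY=[0,1]$, $f(x,y)=(x,xy)$, and
$S=I_1\cup I_2$, where
\[
I_1:=\{1/2\}\times[0,1/4],\qquad I_2:=\{1\}\times[1/2,1].
\]
The opponent cannot keep the average away from $S$ for good. A long run of $x=1$
brings it near some point $(1,s)$. If $s<1/2$, an equally long run of $x=0$ then
brings it near $(1/2,s/2)\in I_1$.

Nevertheless, two caps show that $S$ is avoidable. Here
$v^\pm(\lambda)=\min\{0,\lambda_1+\max\{\lambda_2,0\}\}$. Let $p_1:=(1/4,1/2)$,
$p_2:=(1,0)$, and
\[
q_1(z):=5-8\|z-p_1\|^2,\qquad q_2(z):=2-\|z-p_2\|^2.
\]
\begin{itemize}
\item At $z=(1/2,s)\in I_1$, one has $q_1\ge5/2>7/4\ge q_2$, and
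$G(z,p_1-z)=1/8-s(1/2-s)\ge1/16$.
\item At $z=(1,s)\in I_2$, one has $q_2\ge1>1/2\ge q_1$, and
$G(z,p_2-z)=s^2\ge1/4$.
\end{itemize}
Thus $Q=\{q_1,q_2\}$ is a certificate. The strategy $\mfh^Q$ can be taken to play
$y=1$ near $I_1$ and $y=0$ near $I_2$.

\end{document}
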